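# How Much Pruning Can Depth Survive? From Fan-In to the Number of Linear Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth lets a rectifier network define exponentially many linear regions, and enough pruning must destroy this advantage. Cai et al. bounded the expected maximum number of linear regions of a randomly pruned network through the ranks of its weight matrices. We prove a bound in which fan-in takes the place of width. For layers of equal width, we then determine the logarithm of the typical maximum up to absolute constant factors, in terms of width, depth, density, and input dimension. The behavior changes when each neuron keeps one weight on average. Up to that point, depth affects the logarithm only by a constant factor. With $1+\varepsilon$ weights per neuron, $L$ wide layers of $n$ neurons typically allow $\exp(\Theta(n+\varepsilon^3nL))$ linear regions. The rank-based bound is $\exp(\Theta(nL))$ on both sides of this threshold.

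## 1 Introduction

A neural network can lose most of its connections and still look, one layer at a time, much like the network it was. Its weight matrices may even keep a large rank. The expressiveness of a deep network, however, comes from how its layers fit together. In this paper, we measure how much of it is left after pruning.

On the side of pruning, accuracy is known to tolerate moderate sparsity and to deteriorate under extreme sparsity [10]. Random sparsity patterns are a natural model for studying this. Gadhikar et al. [4] show that they can represent a target network given some additional width. Price and Tanner [15] show that they can stretch curves exponentially in the depth, and Devlin and Sanders [3] study their connectivity as a percolation problem. For prescribed forms of sparsity, Grillo and Hofmann [5] obtain depth hierarchies under bounded indegree, and Tyagi et al. [18] relate structured patterns to linear regions through rank.

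On the side of linear regions, Montúfar et al. [14] show that folding the input space produces a number of regions that is exponential in the depth. Upper bounds follow from multiplying the numbers of regions of one hyperplane arrangement per layer [13,16]. Serra et al. [17] refine this product by tracking active neurons, and further refinements use activation histograms [8,9,19]. These bounds all hold for dense networks, so they cannot reflect any loss due to pruning.

The closest work to ours is by Cai et al. [1], who incorporate the rank distribution of randomly pruned matrices into the bound of [17]. However, an $n\times n$ matrix still has rank proportional to $n$ when only a constant number of weights per row survive. Their bound therefore has the same order in the exponent as the bound for a dense network. This raises a question: **at what density does depth stop multiplying the linear regions, and how fast does it multiply them above that density?**

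To state the answer, consider $L$ layers of width $n$ and density $p$, with inputs from a subspace of dimension $d$. Let $c=np$ be the mean *fan-in*, and define

$$
\Phi=d\ln\frac{en}{d}+L\cdot\begin{cases}0&\text{if }c\le1,\\ \min\{(c-1)d,\ (c-1)^3n\}&\text{if }1<c\le2,\\ d\ln\min\{c,\ en/d\}&\text{if }c>2.\end{cases}\tag{1}
$$

For comparison, the logarithm of the bound in [1] has order $Ld\ln(en/d)$ for every $c\ge1/2$ (Section 6). Our contributions are as follows:

(i) We give an explicit upper bound on the expected maximum number of linear regions, for arbitrary widths and densities, in which the growth per layer is governed by the fan-in (Section 3).

(ii) We show that the expected logarithm of the maximum is $O(\Phi)$ for all parameters. The same holds for the logarithm of the expected maximum, except possibly when $1/5<c<2$ and $d$ is large (Section 4).

(iii) We prove a matching lower bound $\Omega(\Phi)$ for wide networks, which holds with high probability up to depths exponential in the width (Section 5).

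## 2 Notation

We consider rectifier networks with inputs in layer $0$ and hidden layers $1,\dots,L$, where layer $l$ has width $n_l$. A hidden neuron $u$ outputs $h_u=\max\{0,g_u\}$, where $g_u$ is an affine function of the outputs of the previous layer. Each connection into layer $l$ is kept independently with probability $p_l$, and biases are not pruned. The kept connections form a directed graph $G$, in which we speak of parents, children, ancestors, and descendants.

As in [1], a *linear region* corresponds to a configuration of active ($g_u>0$) and inactive ($g_u<0$) neurons that is attained by some input. Let $R_d=R_d(G)$ be the maximum number of linear regions over all weights supported on $G$, all biases, and all affine input subspaces $X$ of dimension at most $d$. Theorem 1 of [1] is an upper bound on $\mathbb E R_d$.

Adding connections or layers cannot decrease $R_d$. Our constructions set some kept weights to zero, but a small perturbation makes them nonzero without losing any region. Unused neurons receive zero weights and bias $-1$.

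In the *uniform case*, $n_0=\dots=n_L=n\ge2$, every density is $p=c/n$, and $1\le d\le n$. We write $\chi(x)=x\ln(en/x)$ and $\chi(0)=0$. On $[0,n]$, this function is increasing, concave, and at least $x$. The product bound [13,16] gives

$$R_d\le\Big(\sum_{j=0}^d\binom nj\Big)^L\le e^{L\chi(d)}.\tag{2}$$

The symbols $C$ and $\gamma$ denote positive absolute constants, which may change from line to line.

## 3 The Linear Regions of Networks with Small Fan-In

Our upper bounds rest on one observation: a linear region can be identified by following only $d$ neurons per layer. We develop it in three steps.

**(i) The Generalized Network:** We will later merge several neurons into one, so we allow any acyclic network of *units*. Unit $u$ outputs $\psi_u(g_u)$. Here $\psi_u$ is continuous and piecewise linear with finitely many breakpoints, and $g_u$ is an affine function of the input and of the outputs of a set $\pi(u)$ of earlier units.

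If no $g_u$ is at a breakpoint at $x\in X$, the *configuration* of $x$ lists the open piece of each $\psi_u$ that contains $g_u(x)$. For a set $U$ of units, let $\overline U$ be the smallest superset of $U$ that is closed under $\pi$. Let $r(U)$ be the number of distinct restrictions of configurations to $\overline U$.

**(ii) The Generic Biases:** We call the network *generic* if no point of $X$ puts more than $d$ units at breakpoints. We may assume this when bounding the number of configurations.

Indeed, fix a piece for every unit, so that all $g_u$ become affine on $X$. The linear parts of any $d+1$ of them are dependent. If these functions take prescribed breakpoint values at a common point, the dependency gives an affine equation on the biases. The equation is nontrivial, since the bias of a latest unit in the dependency occurs in only one of its terms. Hence all biases outside finitely many hyperplanes are generic. A sufficiently small perturbation of the biases also preserves every existing configuration.

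**(iii) The Closest Point:** The next lemma adapts the classical idea of charging each cell of an arrangement to its optimal point; see, for example, Clarkson [2].

**Lemma 1.** *In a generic network, all sets of units $B$ and $U$ satisfy*

$$r(B\cup U)\le\sum_{U'\subseteq U,\ |U'|\le d}r(B\cup U').$$

*Proof.* Let $\sigma$ be a configuration restricted to $\overline{B\cup U}$. Let $P_\sigma$ be the set of points of $X$ at which each of these units lies in the closure of its piece in $\sigma$. Imposing the constraints in topological order shows that $P_\sigma$ is a nonempty convex polyhedron. Let $x_\sigma$ be its unique point of minimum norm.

At most $d$ units of $\overline{B\cup U}$ are at breakpoints at $x_\sigma$. They all belong to $\overline{B\cup U'}$ for some $U'\subseteq U$ with $|U'|\le d$. Let $\sigma'$ be the restriction of $\sigma$ to $\overline{B\cup U'}$.

The omitted constraints are strict at $x_\sigma$, so $P_{\sigma'}$ and $P_\sigma$ coincide near $x_\sigma$. By convexity, $x_{\sigma'}=x_\sigma$. We can thus recover $\sigma$ from $(U',\sigma')$ by evaluating the omitted units at $x_{\sigma'}$. ∎

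Applying the lemma once per layer gives our first bound.

**Theorem 1.** *For arbitrary widths and densities, and with $n_+=n_1+\dots+n_L$,*

$$\mathbb E R_d\le\Bigg(\sum_{j=0}^d\binom{n_+}{j}(2e)^j\Bigg)\prod_{l=1}^{L-1}\ \sum_{j=0}^d\binom{n_l}{j}(2d\,p_{l+1})^j.$$

*Proof.* Take a generic rectifier network on $G$. By Lemma 1, it has at most $\sum_{|S|\le d}r(S)$ regions, where $S$ ranges over sets of hidden neurons. Fix $S$, and let $S_l$ and $S_{<l}$ be its parts in layer $l$ and before layer $l$.

Given a subset $U_l$ of layer $l$, put $A_l=S_l\cup U_l$. For $l\ge2$, Lemma 1 gives

$$r(S_{<l}\cup A_l)\le2^{|A_l|}\,r(S_{<l}\cup\pi(A_l))\le2^{|A_l|}\sum_{\substack{U_{l-1}\subseteq\pi(A_l)\\|U_{l-1}|\le d}}r(S_{<l-1}\cup A_{l-1}).$$

We start with $U_L=\emptyset$ and finish with $r(A_1)\le2^{|A_1|}$. This yields

$$R_d\le\sum_{|S|\le d}2^{|S|}\sum_{|U_1|,\dots,|U_{L-1}|\le d}\ \prod_{l=1}^{L-1}2^{|U_l|}\,\mathbf 1[U_l\subseteq\pi(A_{l+1})],$$

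since the right side does not depend on the parameters or on $X$.

For fixed sets, we have $|A_{l+1}|\le d(1+|S_{l+1}|/d)$. The probability that all the indicators equal one is therefore at most

$$\prod_l(p_{l+1}|A_{l+1}|)^{|U_l|}\le e^{|S|}\prod_l(d\,p_{l+1})^{|U_l|}.$$

Summing over the sets proves the statement. ∎

## 4 Bounding Linear Regions Near the Critical Density

The proof of Theorem 1 pays a constant factor for every neuron that it follows. Near $c=1$ that is too much, because most of those neurons only relay a single signal. In (i) and (ii), we consider the uniform case with $c\le2$ and write $\varepsilon=\max\{c-1,0\}$.

**(i) The Live Neurons:** A neuron is *live* if it is an input or a descendant of one. The other neurons are constant and can be absorbed into biases. Let $N_l$ be the number of live neurons in layer $l$, and let $\theta_l=\mathbb EN_l/n$. By symmetry, $\theta_l$ is also the probability that a given neuron has a descendant $l$ layers later.

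**Lemma 2.** *We have $\theta_l\le4\varepsilon+4/(l+4)$.*

*Proof.* Bernoulli's inequality gives $(1-y/m)^m\ge(1-y/2)^2$ for $m\ge2$ and $y\in[0,2]$. Since $y-y^2/4$ increases on $[0,2]$, it follows that

$$1-(1-cx/m)^m\le f(x):=(1+\varepsilon)x-x^2/4\qquad(m\ge2,\ 0\le x\le1).\tag{3}$$

By Harris's inequality [7], nonnegative decreasing functions of independent variables are positively correlated. Hence a neuron of layer $l+1$ has no live parent with probability

$$\mathbb E\prod_{u\text{ in layer }l}(1-p\,\mathbf 1[u\text{ is live}])\ge(1-p\theta_l)^n.$$

Thus $\theta_{l+1}\le f(\theta_l)$.

We use induction from $\theta_0=1$. If $\theta_l\le4\varepsilon$, then $f(\theta_l)\le f(4\varepsilon)=4\varepsilon$. Otherwise $\theta_l=4\varepsilon+z$ with $0<z\le4/(l+4)$, and

$$f(\theta_l)=\theta_l(1-z/4)\le4\varepsilon+\frac z{1+z/4}\le4\varepsilon+\frac4{l+5}.\qquad∎$$

**(ii) The Chains:** Let $G_{s,t}$ be the subgraph on the live neurons of layers $s,\dots,t$, with those of layer $s$ regarded as inputs. Let $\Lambda_{s,t}=\sum_{l=s}^tN_l/n$, and let $\mathcal L$ record which neurons of $G$ are live. By merging chains of neurons that have one parent, we can replace the depth with $\Lambda_{s,t}$.

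**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for $0\le k\le n$,*

$$\mathbb E[R_k(G_{s,t})\mid\mathcal L]\le\exp\big(\chi(k)+C_1k(1+\Lambda_{s,t})\big).$$

*Proof.* The case $k=0$ is trivial. Throughout the proof, parents and ancestors refer to $G_{s,t}$. Let $1+\xi_v$ be the number of parents of a hidden neuron $v$.

Conditioning on $\mathcal L$ imposes a separate condition on the incoming connections of each neuron, so these sets of connections remain independent. By revealing the possible parents of $v$ until the first is found, we see that $\xi_v$ is dominated by $\mathrm{Bin}(N_{l-1},p)$ when $v$ is in layer $l$. With $\mu_l=pN_{l-1}\le2$, we get

$$\mathbb E[z^{\xi_v}\mid\mathcal L]\le e^{\mu_lz}\qquad(z\ge1).\tag{4}$$

*Merging chains.* Starting from a hidden neuron $u$, move to the parent as long as the current neuron is later than layer $s+1$ and has exactly one parent. Let $\hat u$ be the neuron at which we stop. Then $h_u=\psi_u(g_{\hat u})$, where $\psi_u$ is a composition of univariate affine maps and rectifiers.

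By induction, such a composition is affine on an interval and constant on each side of it. It therefore has at most three pieces. Since $\psi_u\ge0$, it is either positive or identically zero on each open piece, so the piece determines whether $u$ is active. Moreover, $g_{\hat u}$ is not at a breakpoint of $\psi_u$ when all the original preactivations are nonzero.

It thus suffices to count the configurations of the generalized network in which unit $u$ applies $\psi_u$ to its own copy of $g_{\hat u}$. In this network, $\pi(u)$ consists of the hidden parents of $\hat u$. We make it generic for dimension $k$.

*Crossing a block.* Partition layers $s+1,\dots,t$ greedily into consecutive blocks, each of which either is a single layer or has $\sum\mu_l\le1/60$. Any two consecutive blocks together have $\sum\mu_l>1/60$, so there are at most $1+240\Lambda_{s,t}$ blocks.

Let $A$ be a set of neurons in one block. Let $A^-$ be the set of their ancestors in the layer just before the block. Let $\beta(A)$ be the sum of $\xi_v$ over the neurons of the block that belong to $A$ or are ancestors of $A$. Counting parents layer by layer gives $|A^-|\le|A|+\beta(A)$.

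At most $|A|+2\beta(A)$ units of $\overline A$ lie in the block. Indeed, each such unit outside $A$ is a parent of a neuron $v=\hat u$ that contributes to $\beta(A)$ and is later than layer $s+1$. Such a neuron has $\xi_v\ge1$, and hence at most $2\xi_v$ parents.

The remaining units of $\overline A$ belong to $\overline{A^-}$. To see this, let $u\in\overline A$ be in the block, with $\pi(u)$ before the block. If $\hat u$ is in the block, then $\pi(u)\subseteq A^-$. Otherwise the chain from $u$ to $\hat u$ passes through some $u'\in A^-$, and $\pi(u)=\pi(u')$.

Hence $r(A)\le3^{|A|+2\beta(A)}$ in the first block. In every other block, Lemma 1 gives

$$r(B\cup A)\le3^{|A|+2\beta(A)}\sum_{U\subseteq A^-,\ |U|\le k}r(B\cup U),\tag{5}$$

where the sum has at most $2^{|A|+\beta(A)}$ terms.

As in Theorem 1, we start from $\sum_{|S|\le k}r(S)$ and apply (5) from the last block to the first. At each step, $B$ is the part of $S$ before the block. The set $A$ consists of the part of $S$ in the block together with the set $U$ from the previous step, so $|A|\le2k$. The resulting bound depends only on the graph. The blocks are independent given $\mathcal L$, and therefore

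$$\mathbb E[R_k(G_{s,t})\mid\mathcal L]\le\Bigg(\sum_{j=0}^k\binom{n\Lambda_{s,t}}j\Bigg)\prod_{\text{blocks}}\ \max_{|A|\le2k}\mathbb E\big[6^{|A|}18^{\beta(A)}\mid\mathcal L\big].\tag{6}$$

*The cost of a block.* Set $y_l=1$ for the layer just before the block, and $y_l=y_{l-1}\exp(18\mu_ly_{l-1})$ within the block. We claim that

$$\mathbb E[18^{\beta(A)}\mid\mathcal L]\le\prod_{u\in A}y_{\mathrm{layer}(u)}.$$

We use induction on the last layer $l$ that meets $A$. Reveal the parents of the neurons of $A$ in that layer, and replace those neurons with their parents in the block. By the induction hypothesis, each replaced neuron $v$ contributes a factor of at most $18^{\xi_v}y_{l-1}^{1+\xi_v}$. These factors are independent, and each has mean at most $y_l$ by (4). This proves the claim.

In a block with $\sum\mu_l\le1/60$, induction gives $y_l\le e^{36/60}<2$. In a block with a single layer, $y_l\le e^{36}$. Each block thus contributes at most $(6e^{36})^{2k}$ to (6). The first factor of (6) is at most $(en(1+\Lambda_{s,t})/k)^k\le e^{\chi(k)+k\Lambda_{s,t}}$, and the lemma follows. ∎

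The last ingredient, used in the proof below, is that only about $n(\varepsilon+1/l)^2$ dimensions of the input can reach layer $l$.

**Theorem 2.** *There are absolute constants $C,\gamma>0$ such that the following hold in the uniform case, with $\Phi$ as in (1).*

*(a) For all $n$, $L$, $c$, and $d$, we have $\mathbb E\ln R_d\le C\Phi$.*

*(b) If $c\ge2$, or $c\le1/5$, or $d\le\gamma(c-1)^2n$, then $\ln\mathbb ER_d\le C\Phi$.*

*Proof.* Suppose first that $c\ge2$. Then

$$\sum_{j\le d}\binom nj(2dp)^j\le(2c)^d\sum_j\frac{d^j}{j!}=(2ec)^d.$$

Theorem 1 gives $\ln\mathbb ER_d\le\chi(d)+d\ln(2eL)+Ld\ln(2ec)$. Together with (2), this proves (b), and (a) follows from Jensen's inequality. From now on, $c\le2$.

*Part (a).* Lemmas 2 and 3 and Jensen's inequality give

$$\mathbb E\ln R_d(G_{0,t})\le\chi(d)+Cd(1+\varepsilon t+\ln t).\tag{7}$$

If $d\le\varepsilon^2n$, we take $t=L$ and conclude with $\ln L\le\varepsilon L+\ln(1/\varepsilon)\le\varepsilon L+\ln(n/d)$.

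Now let $d>\varepsilon^2n$. Put $l_j=2^{j+2}\lceil\sqrt{n/d}\rceil$. Let $J\ge0$ be the first index with $\varepsilon l_J\ge1$, or $J=\infty$ if $\varepsilon=0$. Cut the network at the layers $l_j<L$ with $j\le J$. Since $l_0\le8\sqrt{n/d}$ and $\varepsilon l_0\le8$, inequality (7) bounds the contribution of the initial segment by $C\chi(d)$.

Let $G_j$ be the live subgraph of the segment starting at $l_j$, and let $\Lambda_j$ be its value of $\Lambda$. Let $\rho_j$ be the number of live neurons in layer $l_j/4$ that have a descendant in layer $l_j/2$. Every path from the input to layer $l_j$ passes through one of them. On each region of the first $l_j$ layers, the map to layer $l_j$ thus has rank at most $\rho_j$. The segment therefore multiplies the number of regions by at most $R_{\rho_j}(G_j)$.

Given $\mathcal L$, the number $\rho_j$ is independent of $G_j$. Lemma 3 and concavity yield

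$$\mathbb E\ln R_{\rho_j}(G_j)\le C\chi(\mathbb E\rho_j)+C\,\mathbb E[\rho_j\Lambda_j].\tag{8}$$

We have $\varepsilon<\sqrt{d/n}$, and $\varepsilon<2/l_j$ for $1\le j\le J$. By Lemma 2,

$$\mathbb E\rho_j=n\theta_{l_j/4}^2\le Cd\,4^{-j},\qquad\text{and}\qquad\mathbb E\rho_J\le C\varepsilon^2n\ \text{ if there is a cut at }l_J.$$

For $l\ge l_j$, bound $N_l$ by the number of neurons of layer $l$ with an ancestor in layer $l_j/2$. These counts are independent of $\rho_j$, and each has mean at most $n(4\varepsilon+8/l_j)$. Hence $\mathbb E[\rho_j\Lambda_j]\le C\,\mathbb E\rho_j$ for $j<J$, and $\mathbb E[\rho_J\Lambda_J]\le C\varepsilon^3nL$.

Finally, $\chi(d4^{-j})\le(1+2j)4^{-j}\chi(d)$. Summing (8) over $j$ gives at most $C\chi(d)+C\varepsilon^3nL$, as required.

*Part (b).* Let $\delta=|c-1|$ and $\lambda=C_1d/n$. Suppose that $d\le\delta^2n/(8C_1)$, so that $\lambda\le\delta^2/8$ and $1/\delta\le\sqrt{n/d}$. By Lemma 3,

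$$\ln\mathbb ER_d\le C\chi(d)+\ln\mathbb E\,e^{\lambda(N_0+\dots+N_L)}.$$

The sequence $(N_l)$ is a Markov chain in which $N_{l+1}$ has conditional law $\mathrm{Bin}(n,1-(1-p)^{N_l})$. Put $\tau_l=\min\{1+l/4,\ 1/\delta\}$. Then

$$\mathbb E[N_{l+1}\mid N_l]\le(1-1/\tau_l)N_l+z_l,\qquad\text{where }z_l=4n/\tau_l^2.$$

For $N_l\ge2$, this follows from (3) with $m=N_l$ and $x=N_l/n$, using $\varepsilon\le1/\tau_l$ and completing the square. For $N_l\le1$, it follows from $\varepsilon\le1/\tau_l$ and $\tau_l\le n$. If $c<1$ and $\tau_l=1/\delta$, we may take $z_l=0$, because the conditional mean is at most $cN_l$.

For $x=2\lambda\tau_{l+1}\le1$, we have $e^x-1\le x+x^2\le(2\tau_l+1)\lambda$. The moment generating function of the binomial distribution then gives

$$\mathbb E\big[e^{\lambda N_l+2\lambda\tau_{l+1}N_{l+1}}\mid N_l\big]\le e^{2\lambda\tau_lN_l+3\lambda\tau_lz_l}.$$

Iterating from the last layer, we obtain

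$$\ln\mathbb E\,e^{\lambda(N_0+\dots+N_L)}\le2\lambda n+3\lambda\sum_{l<L}\tau_lz_l\le Cd\big(1+\ln(1/\delta)+\varepsilon L\big)\le C\Phi.$$

It remains to consider $c\le1/5$ with $d>\delta^2n/(8C_1)$, in which case $n\le C\chi(d)$. Here $\mathbb E[4^{N_{l+1}}\mid N_l]\le e^{3cN_l}\le2^{N_l}$. Iterating gives $\mathbb ER_d\le\mathbb E\,2^{N_0+\dots+N_L}\le4^n$. ∎

## 5 Constructing Linear Regions in Pruned Networks

The folding construction of [14] splits a signal among several neurons and immediately recombines it. That requires short cycles in the underlying undirected graph, which are rare at constant fan-in. We give a construction that needs only expansion. Throughout this section, we consider the uniform case.

**(i) The Faces of the Cube:** Let $\phi(t)=\max\{-1,\min\{1,t\}\}$. A layer of units with activation $\phi$ maps one cube to another, and we want the image of a face to cover many faces. We find suitable parameters by averaging. Integration over random biases is also how Hanin and Rolnick [6] obtain their upper bounds.

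**Lemma 4.** *Let $D,k\ge1$ be integers, and consider a graph with layers $H_0,\dots,H_M$, where $|H_0|\ge k$. Suppose that every vertex has at most $8D$ parents, and that every $I\subseteq H_t$ with $t<M$ and $|I|\le k$ has at least $D|I|$ children. Then some network on this graph with activation $\phi$ has at least $(D/35)^{kM/2}$ configurations on a $k$-dimensional affine subspace.*

*Proof.* Give the edges independent uniform weights in $\{-1,1\}$, and give the units independent $\mathcal N(0,8D)$ biases. Let $W$ and $b$ be the parameters of layer $t$. Let $F$ be a relatively open $k$-dimensional face of $[-1,1]^{H_{t-1}}$ with free coordinates $I$.

Call a $k$-set $J\subseteq H_t$ an *exit* of $F$ if $W_{J,I}$ is invertible and $(Wx^*+b)_J=0$ for some $x^*\in F$. Almost surely, the other coordinates of $Wx^*+b$ are nonzero. Their signs specify a relatively open face $F'$ of $[-1,1]^{H_t}$ with free coordinates $J$, and we write $F\to F'$.

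A change of variables gives

$$\Pr[J\text{ is an exit}\mid W]=|\det W_{J,I}|\int_F(16\pi D)^{-k/2}\exp\Big(-\frac{\|(Wx)_J\|^2}{16D}\Big)dx.$$

Multiplying the columns of $W$ by independent random signs changes neither the law of $W$ nor $|\det W_{J,I}|$. Over those signs, $\|(Wx)_J\|^2$ has mean at most $8Dk$. Since $F$ has volume $2^k$, Jensen's inequality yields

$$\Pr[J\text{ is an exit}]\ge(4\pi eD)^{-k/2}\,\mathbb E|\det W_{J,I}|.$$

By Hall's theorem, the vertices of $I$ have pairwise disjoint sets of $D$ children each. Choosing one child from each set gives $D^k$ distinct sets $J$ that are perfectly matched to $I$. For each of them, $\det W_{J,I}$ times the product of the matching weights has mean $\pm1$, so $\mathbb E|\det W_{J,I}|\ge1$.

Each face thus has at least $(D/(4\pi e))^{k/2}\ge(D/35)^{k/2}$ exits in expectation. Fix a $k$-dimensional face $F_0$ of the input cube. The layers are independent, so some choice of parameters has at least $(D/35)^{kM/2}$ sequences $F_0\to F_1\to\dots\to F_M$.

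With those parameters, let each layer compute $x\mapsto\phi(\kappa(Wx+b))$ for a large $\kappa$. Given $F\to F'$ and $y\in F'$, add $\kappa^{-1}W_{J,I}^{-1}y_J$ to the free coordinates of $x^*$. The resulting point has preactivations $y_J$ on $J$. If $\kappa$ is large enough, the point lies in $F$, and its other preactivations exceed $1$ in absolute value and have the signs prescribed by $F'$. It is therefore mapped to $y$. One value of $\kappa$ works for all $y$ and for all of the finitely many pairs $F\to F'$.

Pulling back a point of $F_M$ along any sequence produces an input in $F_0$ whose configuration determines that sequence. ∎

**(ii) The Expanding Subgraph:** We obtain the hypotheses of Lemma 4 from a greedy selection, followed by the standard removal of a largest nonexpanding set.

**Lemma 5.** *Join $4h$ sources to $h$ targets independently with probability $p$. Let $D\ge40$ be an integer such that $hp\ge8D$ and $k_0=\lfloor h/(128D)\rfloor\ge1$. With probability at least $1-e^{-h/2}-2^{1-h/256}$, there is a subgraph on $h$ of the sources in which every target has at most $8D$ parents and every set $I$ of at most $k_0$ sources has at least $D|I|$ children.*

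*Proof.* Examine the sources in order until $2h$ are accepted. A target is *open* while it has fewer than $8D$ selected edges. We accept a source if it has at least $2D$ open children, and we then select $2D$ of them uniformly at random.

At most $4hD$ edges are selected, so at least $h/2$ targets are always open. By Chernoff's bound, each source is rejected with conditional probability at most $e^{-D/2}\le1/4$. By Hoeffding's bound, we accept $2h$ sources except with probability $e^{-h/2}$.

Call a set of $s$ accepted sources *deficient* if it has fewer than $Ds$ selected children. Fix such a set by its positions in the order of acceptance. Given the earlier selections, each of its $2Ds$ selections is uniform over at least $h/2-2D\ge h/4$ targets. Each therefore repeats an earlier selection of the set with probability at most $8Ds/h$. Deficiency requires more than $Ds$ repetitions.

For $s\le2k_0$, put $x=32Ds/h\le1/2$. The probability that some $s$-set is deficient is at most

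$$\binom{2h}s2^{2Ds}(8Ds/h)^{Ds}\le(64eD\,x^{D-1})^s\le2^{-Ds/2}.$$

Hence, except with probability $2^{1-h/256}$, no deficient set has size in $(k_0,2k_0]$.

Remove a largest deficient set of size at most $k_0$, if there is one. No deficient set of size at most $k_0$ remains, since its union with the removed set would be a larger deficient set of size at most $2k_0$. We keep any $h$ of the remaining accepted sources. ∎

**(iii) The Case of Large Fan-In:** If $c\ge1/2$, two consecutive layers have a matching of size at least $n/5$, except with probability $e^{-\gamma n}$. Indeed, in a greedy scan, each neuron finds an unmatched child with probability at least $1-e^{-1/4}>0.22$ as long as fewer than $n/2$ are matched.

A matching edge can implement $\phi$, because

$$\phi(t)=1-\max\{0,\ 2-\max\{0,t+1\}\}.$$

The three open pieces of $\phi$ give three different configurations of the two neurons. The final affine map is absorbed into the next layer.

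**Lemma 6.** *There is an absolute constant $C_0>2$ such that, if $c\ge C_0$, then with probability at least $1-Le^{-\gamma n}$,*

$$\ln R_d\ge\gamma\lfloor L/2\rfloor\,d\ln\min\{c,en/d\}.$$

*Proof.* Note that $n\ge c\ge C_0$. Let $M=\lfloor L/2\rfloor$ and $h=\lfloor n/20\rfloor\ge n/21$. For $1\le t\le M$, find $4h$ matching edges between layers $2t-1$ and $2t$, and regard them as a layer of units with activation $\phi$. Take any $4h$ inputs as layer $0$. Consecutive layers of units are joined independently with probability $p$.

Put

$$k=\min\{d,\lfloor n/C_0\rfloor\},\qquad w=\min\{c,n/k\}\ge C_0,\qquad D=\lfloor w/2688\rfloor.$$

Then $hp\ge8D$ and $k\le h/(128D)$. For large $C_0$, we also have $D\ge40$ and $D/35\ge\sqrt w$.

Choose any $h$ units of the last layer as $H_M$. Apply Lemma 5 successively to obtain $H_{M-1},\dots,H_0$. Each application uses new connections, and the total failure probability is at most $Le^{-\gamma n}$.

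Lemma 4 now gives $\ln R_d\ge\frac14kM\ln w$. The statement follows because $k\ge d/(2C_0)$ and $w^2\ge\min\{c,en/d\}$. ∎

**(iv) The Hourglasses:** When $c$ is barely above $1$, we use a block construction, as is common in percolation, to simulate a smaller network with large fan-in. An *hourglass* occupies $2T+1$ consecutive layers and has a center in the middle layer. It consists of a tree directed from $a$ leaves in the first layer to the center, and a tree directed from the center to $a$ leaves in the last layer.

**Lemma 7.** *Fix $\varepsilon\in(0,1]$ and let $c=1+\varepsilon$. There are integers $T\le C/\varepsilon$ and $a$, and a number $\alpha>0$, all depending only on $\varepsilon$, with the following property. For large $n$, there is an integer $m\ge\gamma\varepsilon^2n$ with $ma^2\ge2C_0n$ such that $2T+1$ consecutive layers contain $m$ disjoint hourglasses with probability at least $1-e^{-\alpha n}$.*

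*Proof.* Let $T$ be the least integer such that $\Gamma:=c^T\ge10^{10}C_0$. Then $1/\varepsilon\le T\le C/\varepsilon$ and $\Gamma\le2\cdot10^{10}C_0$. Put

$$a=\Big\lfloor\frac{\Gamma}{32\varepsilon}\Big\rfloor\ge\frac\Gamma{64\varepsilon},\qquad\eta=\frac1{1000\,\Gamma},\qquad m=\Big\lfloor\frac{\varepsilon^2n}{256000\,\Gamma}\Big\rfloor.$$

These values satisfy the stated inequalities for large $n$.

Let $Z$ be the size of generation $T$ in a branching process with Poisson($c$) offspring. As $n\to\infty$, the numbers of descendants at distance $T$ of two given neurons of a layer converge in law to independent copies of $Z$. This is because their explorations have bounded expected size and meet a repeated vertex with probability $o(1)$. The same holds for ancestors.

The variance formula for branching processes gives $\mathbb EZ^2\le\Gamma^2+\Gamma^2/\varepsilon\le2\Gamma^2/\varepsilon$. This second moment bound also holds for the counts at finite $n$, which are dominated by a branching process with $\mathrm{Bin}(n,p)$ offspring.

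Lemma 2 gives $\Pr[Z>0]\le8\varepsilon$, so the values $Z<2a$ contribute at most $\Gamma/2$ to $\mathbb EZ=\Gamma$. By the Cauchy–Schwarz inequality,

$$\vartheta:=\Pr[Z\ge2a]\ge\varepsilon/8.$$

Consider the neurons of the middle layer that have at least $2a$ ancestors in the first layer and at least $2a$ descendants in the last layer. *Mark* each of them independently with probability $\eta$. The expected number of marked neurons is $(1+o(1))\eta\vartheta^2n$.

A *conflict* is a triple $(v,v',u)$ in which $v\ne v'$ are marked and $u$ is a common descendant in the last layer or a common ancestor in the first layer. Consider conflicts of the first kind. The probability that $v$ and $v'$ both have enough ancestors and both pass the random marking is $(1+o(1))\eta^2\vartheta^2$. That event is independent of the connections after the middle layer. For each $u$, the expected number of pairs of ancestors in the middle layer is at most $2\Gamma^2/\varepsilon$. By symmetry, the expected number of conflicts of both kinds is at most $(4+o(1))\eta^2\vartheta^2n\Gamma^2/\varepsilon$.

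Discard every marked neuron that is the first entry of more than $a$ conflicts. The expected number discarded is at most $(256+o(1))\Gamma\eta^2\vartheta^2n$. For large $n$, the expected number remaining is thus at least $\eta\vartheta^2n/2\ge2m$.

Each remaining neuron has $a$ ancestors in the first layer and $a$ descendants in the last layer that it shares with no other marked neuron. The paths to them contain an hourglass. These hourglasses are disjoint, since a common vertex would make a leaf shared.

The maximum number $\nu$ of disjoint hourglasses therefore has mean at least $2m$. It is a function of $2Tn$ independent sets of parents, and changing one set changes $\nu$ by at most one. For such a function of $N$ independent variables, McDiarmid's inequality [12] states that $\Pr[\nu\le\mathbb E\nu-t]\le e^{-2t^2/N}$. Hence $\Pr[\nu<m]\le e^{-m^2/(Tn)}$. ∎

We can now match Theorem 2. The constant in front of $\Phi$ does not depend on the distance to the threshold.

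**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every $\varepsilon_0>0$, there are $\alpha>0$ and $n_*$ such that, if $n\ge n_*$ and either $1/2\le c\le1$ or $c\ge1+\varepsilon_0$, then for all $L\ge1$ and $1\le d\le n$,*

$$\Pr[\ln R_d\ge\gamma\Phi]\ge1-Le^{-\alpha n}.$$

*In particular, if $n$ is large and $L\le e^{\alpha n/2}$, then $\mathbb E\ln R_d=\Theta(\Phi)$. Under the conditions of Theorem 2(b), we then also have $\ln\mathbb ER_d=\Theta(\Phi)$.*

*Proof.* It suffices to bound $\ln R_d$ from below by a constant multiple of each term of (1).

A matching of size $\lceil n/5\rceil$ into the first layer lets us realize that many hyperplanes in general position on a subspace of dimension $\min\{d,\lceil n/5\rceil\}$. Hence

$$\ln R_d\ge\ln\sum_{j\le d}\binom{\lceil n/5\rceil}j\ge\gamma\chi(d).$$

This gives the first term and settles the case $c\le1$. It also settles $L=1$, where $\Phi\le2\chi(d)$. Lemma 6 settles $c\ge C_0$ with $L\ge2$.

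Now let $1+\varepsilon_0\le c<C_0$. Let $\varepsilon$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that does not exceed $c-1$. Only finitely many values of $\varepsilon$ arise, so Lemma 7 applies uniformly. The second term of (1) is at most $C\varepsilon L\min\{d,\varepsilon^2n\}$, and by monotonicity we may reduce $c$ to $1+\varepsilon$.

If $L<2(2T+1)$, that term is at most $Cd$, and we are done. Otherwise, split the hidden layers into $L'=\lfloor L/(2T+1)\rfloor$ blocks of $2T+1$ layers, ignoring any remainder. Find $m$ disjoint hourglasses in each block. Choose also $m$ disjoint groups of $a$ inputs, which is possible because disjointness of the hourglasses implies $ma\le n$.

Define a graph $G'$ whose vertices are the input groups and the hourglasses. Join two vertices in consecutive layers of $G'$ if $G$ has a connection from one of the $a$ inputs or outgoing leaves of the first to one of the $a$ incoming leaves of the second. These connections have not been examined. Hence $G'$ is a uniform random pattern of width $m$, depth $L'$, and density $q=1-(1-p)^{a^2}$. For large $n$, its mean fan-in satisfies $mq\ge C_0$.

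Any rectifier network on $G'$ can be reproduced on $G$ at any finite set of inputs, as follows. We restrict the inputs within each group to be equal and put the weights of $G'$ on the joining connections. The incoming tree of an hourglass adds the signals, its center applies the bias and the rectifier, and its outgoing tree copies the result. Large biases keep all tree neurons other than the centers strictly active, and we cancel these offsets at the next center.

Taking one input from each region shows that $R_d(G)\ge R_{\min\{d,m\}}(G')$. By Lemma 6 applied to $G'$,

$$\ln R_d\ge\gamma\lfloor L'/2\rfloor\min\{d,m\}\ge\gamma\,\varepsilon L\min\{d,\varepsilon^2n\}.$$

The failure probabilities add up to at most $Le^{-\alpha n}$ for a suitable $\alpha$ depending on $\varepsilon_0$. ∎

Some restriction on the depth is necessary. At constant fan-in, each layer loses all of its connections with probability $e^{-\Theta(n)}$.

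## 6 Comparison with the Rank-Based Bound

Let $P_l(k)$ be the probability that the pruned matrix of layer $l$, with generic nonzero entries, has rank $k$. Theorem 1 of [1] bounds $\mathbb ER_d$ by $Q(1,d)$, where $Q(L+1,\cdot)=1$ and

$$Q(l,d)=\sum_{k=0}^{n_l}P_l(k)\sum_{j=0}^{\min\{k,d\}}\binom{n_l}j\,Q\big(l+1,\min\{n_l-j,d,k\}\big).$$

**Order of Growth:** Consider the uniform case with $c\ge1/2$ and $n$ large. The matching from Section 5 shows that each rank is at least $n/5$ with probability at least $1/2$. Keeping only those ranks and the term $j=\min\{d,\lfloor n/5\rfloor\}$ in every layer gives $Q(1,d)\ge(\frac12\binom nj)^L$. Since also $Q(1,d)\le e^{L\chi(d)}$, we have $\ln Q(1,d)=\Theta(L\chi(d))$, whatever the density.

| Regime | Order of $\ln Q(1,d)$ | Order of $\Phi$ |
|---|---|---|
| $1/2\le c\le1$ | $Ld\ln(en/d)$ | $d\ln(en/d)$ |
| $c=1+\varepsilon\le2$, $d=n$ | $nL$ | $n+\varepsilon^3nL$ |
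| $2\le c\le en/d$ | $Ld\ln(en/d)$ | $d\ln(en/d)+Ld\ln c$ |
| $c\ge en/d$ | $Ld\ln(en/d)$ | $Ld\ln(en/d)$ |

By Theorem 3 with $p=1$, no bound that is valid for dense networks, including those of [8,9,17,19], can improve the order in the middle column.

**A Numerical Example:** Let $n=400$, $L=10$, $p=0.01$, and $d=1$. The rank-based bound is approximately $401^{10}\approx1.1\times10^{26}$. Theorem 1 gives $(1+8000e)\,9^9<8.5\times10^{12}$. For dense or shallow networks, the bound of [1] can be smaller than that of Theorem 1, so numerical work should use the minimum of the two.

## 7 Conclusion

We have determined how random pruning limits the linear regions of deep rectifier networks. First, the growth per layer is controlled by the fan-in. Second, the typical maximum grows exponentially with depth for every fixed mean fan-in above one, and it does not do so at or below one. Third, for unrestricted inputs the growth rate per neuron vanishes as $(c-1)^3$. This is the same exponent as for the size of the kernel of a barely supercritical random graph [11].

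Two questions remain open. Our constants are large, and the exact growth rate is unknown. In addition, when $1/5<c<2$ and $d>\gamma(c-1)^2n$, we have determined $\mathbb E\ln R_d$ up to absolute constants, but not $\ln\mathbb ER_d$. For fixed $c>1$, comparison with $c=2$ still gives $\ln\mathbb ER_d=\Theta(\Phi)$ with constants depending on $c$. For $c\le1$ in this range, we do not know whether rare sparsity patterns dominate the mean.
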